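\documentclass[a4paper, 10pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}

\title{Periodic control of bilinear quantum systems with bounded coupling: a short proof by a conservation law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A theorem of Boussa\"id, Caponigro and Chambrion bounds, under a non-resonance condition, the error made when a small periodic control transfers a finite dimensional quantum system between two eigenstates. We give a short proof in which a conservation law replaces the estimates of oscillatory integrals. A counterexample shows that the constant in the original statement needs a correction. We prove the corrected inequality, with the rate improved from $1/n$ to $1/n^2$ for a control of amplitude $1/n$. The proof also applies in infinite dimension if the coupling is bounded and the free Hamiltonian has a basis of eigenvectors and satisfies a gap condition.
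\end{abstract}

\section{INTRODUCTION}

\subsection{Physical context}

A closed quantum system driven by a field of intensity $u(t)\in\mathbf{R}$ is modeled by the equation
\begin{equation}\label{eq:main}
\frac{\dd x}{\dd t}=(A+u(t)B)x,
\end{equation}
where $A$ and $B$ are skew-adjoint. To move the population from one eigenstate of $A$ to another, the usual recipe is to apply, for a long time, a weak field oscillating at the frequency of the transition.

\subsection{Periodic control}

In finite dimension, this recipe is justified by averaging theory \cite{Sanders}. An explicit error bound, for controls of arbitrary shape, is stated by Boussa\"id, Caponigro and Chambrion in \cite[Theorem 5]{BCC}, with a reference to \cite{periodic} for the proof. The argument of \cite[Section 2]{periodic} reparametrizes time, bounds the primitive of the oscillating part of the generator entry by entry using geometric sums, integrates by parts in Duhamel's formula, and ends with a density argument.

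The most economical approach we know is the integration by parts lemma of Burgarth, Facchi, Gramegna and Yuasa \cite[Lemma 1]{onebound}; see \cite{spinboson} for a recent use of this technique. It removes the first and the last of these four steps. One still has to prove that the oscillating terms cancel over many periods, in operator norm, and then carry this cancellation over to the propagator.

\subsection{Aim and content of the paper}

Our aim is a proof that needs no cancellation. Observed once per period, a trajectory is an orbit of a single unitary operator, so \emph{all its steps have the same length}. If it starts from an eigenstate, the first step is short, up to a phase. Hence every step is short, and this keeps the trajectory close to the resonant levels for all time. On these levels, a first order expansion over one period gives the dynamics. Apart from this expansion, the estimates use only unitarity and the triangle inequality.

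The ingredients have precedents. The conservation law is a discrete time form of the conservation of the second moment of the energy. Leakage bounds that are uniform in time are known for autonomous Hamiltonians; see \cite{KAM,leakage}, where they come from a block diagonalization. Our effective generator is the analogue of the Zeno Hamiltonian of a kicked system, usually derived from the mean ergodic theorem \cite[Section 13.2]{Zeno}. Local errors are added up as in the classical proof of the Lie product formula. Our contribution is to use the conservation law in place of the averaging argument.

Section~\ref{SEC_periodic} contains the two estimates on which the proof rests. In Section~\ref{SEC_control} we deduce the transfer theorem, under a non-resonance condition and a gap condition which is automatic in finite dimension. The inequality of \cite{BCC} cannot be proved exactly as printed, since it fails for some systems (Section~\ref{SEC_counter}). We prove it in general with the numerator $1+\|A\|+\|B\|$ of its constant replaced by $4\|B\|^2$. We also prove it as printed when the order of the Galerkin approximation is large enough or the amplitude is small enough. Section~\ref{SEC_rotation} treats the planar molecule.

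\section{PERIODICALLY DRIVEN BILINEAR SYSTEMS}\label{SEC_periodic}

\subsection{Abstract framework}

Let $H$ be a separable complex Hilbert space, of finite or infinite dimension, with product $\langle\cdot,\cdot\rangle$ linear in the second variable.

\begin{assumption}\label{ass}
The operator $A$ is skew-adjoint, and $H$ has an orthonormal basis $(\phi_l)_l$ with $A\phi_l=-\ii\lambda_l\phi_l$. The operator $B$ is skew-adjoint and bounded.
\end{assumption}

This assumption is in force throughout, and we write $b_{lm}=\langle\phi_l,B\phi_m\rangle$. Controls are real and locally integrable. The propagator of \eqref{eq:main} is $X^u(t,0)=e^{tA}Y(t)$, where the unitary operators $Y(t)$ solve
$$
Y(t)=\Id+\int_0^t W(s)Y(s)\,\dd s,
$$
with $W(s)=u(s)e^{-sA}Be^{sA}$. Integrals of operators are taken in the strong sense. Set $w(t)=\int_0^t\|W(s)\|\,\dd s$. For $t\geq0$,
\begin{gather}
\|Y(t)-\Id\|\leq w(t),\label{eq:zero}\\
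\Big\|Y(t)-\Id-\int_0^tW(s)\,\dd s\Big\|\leq \frac{w(t)^2}{2}.\label{eq:one}
\end{gather}
Indeed, \eqref{eq:zero} holds because $\|Y(s)\|=1$, and the left side of \eqref{eq:one} equals $\|\int_0^tW(Y-\Id)\|\leq\int_0^tw'w$. The same bounds hold for $Y(t)=e^{tG}$ and $W=G$, for any bounded skew-adjoint operator $G$.

In the rest of this section we fix a level $j$, a period $T>0$ and a $T$-periodic control $u$.

\begin{definition}\label{DEF_res}
A level $l$ is \emph{resonant} if $T(\lambda_l-\lambda_j)\in2\pi\mathbf{Z}$. We denote by $P$ the orthogonal projection on the closed span of the resonant $\phi_l$, and set $Q=\Id-P$. The \emph{gap} is
$$
\gamma=\inf\Big(\{1\}\cup\big\{|e^{\ii T(\lambda_l-\lambda_j)}-1| : l\mbox{ not resonant}\big\}\Big).
$$
\end{definition}

Thus $\gamma\leq1$, and $\gamma>0$ in finite dimension. We also define
$$
\beta=\|B\|\int_0^T|u(t)|\,\dd t,\quad M=\int_0^TW(t)\,\dd t,\quad G=PMP.
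$$
Then $w(T)=\beta$, and $M$ and $G$ are skew-adjoint with norm at most $\beta$.

Adding a constant to all the $\lambda_l$ multiplies $e^{tA}$ and $X^u(t,0)$ by the same phase, and does not change $W$, $P$ or $\gamma$. In all proofs we therefore take $\lambda_j=0$. We write
$$
D=e^{TA},\quad U=X^u(T,0)=DY(T),\quad x_p=U^p\phi_j.
$$
With this normalization, $PD=DP=P$. By periodicity, $X^u(pT+r,0)\phi_j=e^{rA}Y(r)x_p$ for every integer $p\geq0$ and every $r\geq0$.

\subsection{Confinement to the resonant levels}

\begin{proposition}\label{PRO_conf}
For every integer $p\geq0$,
$$\gamma\,\|QX^u(pT,0)\phi_j\|\leq2\beta.$$
\end{proposition}

\begin{proof}
By \eqref{eq:zero}, $\|U-D\|\leq\beta$. Since $U$ is unitary and $D\phi_j=\phi_j$,
$$
\|(U-\Id)x_p\|=\|U^p(U-D)\phi_j\|\leq\beta.
$$
The triangle inequality gives
\begin{equation}\label{eq:conf}
\|(D-\Id)x_p\|\leq2\beta.
\end{equation}
The operator $D-\Id$ is diagonal, and its entries at the non-resonant levels have modulus at least $\gamma$. So the left side of \eqref{eq:conf} is at least $\gamma\|Qx_p\|$.
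\end{proof}

\subsection{Effective dynamics}

\begin{proposition}\label{PRO_eff}
If $\gamma>0$, then for every real $\tau\geq0$,
$$
\|X^u(\tau T,0)\phi_j-e^{\tau TA}e^{\tau G}\phi_j\|\leq\frac{4\beta+3\tau\beta^2}{\gamma}.
$$
\end{proposition}

\begin{proof}
Since $PD=P$, we have $Px_{p+1}=PY(T)x_p$. Hence
\begin{multline}\label{eq:step}
Px_{p+1}-e^GPx_p=P\big(Y(T)-\Id-M\big)x_p\\
-\big(e^G-\Id-G\big)Px_p+PMQx_p.
\end{multline}
By \eqref{eq:one}, each of the first two terms on the right has norm at most $\beta^2/2$. By Proposition~\ref{PRO_conf}, the third has norm at most $2\beta^2/\gamma$. As $e^G$ is unitary, $Px_0=\phi_j$ and $\gamma\leq1$, induction on $p$ gives
\begin{equation}\label{eq:sum}
\|Px_p-e^{pG}\phi_j\|\leq 3p\beta^2/\gamma.
\end{equation}

Let $p=\lfloor\tau\rfloor$ and $r=(\tau-p)T$. The vector $e^{\tau G}\phi_j$ lies in the range of $P$, where $e^{\tau TA}=e^{rA}$. The quantity to be estimated is therefore the norm of
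\begin{multline*}
Y(r)x_p-e^{\tau G}\phi_j=(Y(r)-\Id)x_p+Qx_p\\
+(Px_p-e^{pG}\phi_j)+e^{pG}(\Id-e^{(\tau-p)G})\phi_j.
\end{multline*}
By \eqref{eq:zero}, Proposition~\ref{PRO_conf} and \eqref{eq:sum}, these four terms have norms at most $\beta$, $2\beta/\gamma$, $3\tau\beta^2/\gamma$ and $\beta$.
\end{proof}

\section{CONTROL BETWEEN TWO EIGENSTATES}\label{SEC_control}

\subsection{The transfer theorem}

Let $j,k$ be two levels with $\omega=\lambda_k-\lambda_j\neq0$, and let $T=2\pi/|\omega|$. For a $T$-periodic control $u^\ast$, set
$$
c(\nu)=\int_0^Tu^\ast(t)e^{\ii\nu t}\,\dd t,\qquad I=\int_0^T|u^\ast(t)|\,\dd t.
$$

\begin{thm}\label{THM}
Let $(A,B)$ satisfy Assumption~\ref{ass}, and let $u^\ast$ be $T$-periodic. Assume that
\begin{enumerate}
\item[(a)] $b_{jk}\,c(\omega)\neq0$;
\item[(b)] $b_{lm}\,c(\lambda_l-\lambda_m)=0$ whenever $m\in\{j,k\}$, $\{l,m\}\neq\{j,k\}$ and $\lambda_l-\lambda_m\in\omega\mathbf{Z}$;
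\item[(c)] $\gamma>0$ (this always holds in finite dimension).
\end{enumerate}
Define
$$
T^\ast=\frac{\pi T}{2|b_{jk}||c(\omega)|},\qquad L=\frac{\pi I^2}{2|b_{jk}||c(\omega)|}.
$$
Then, for every $n\geq1$,
\begin{equation}\label{eq:thm}
1-|\langle\phi_k,X^{u^\ast/n}(nT^\ast,0)\phi_j\rangle|\leq\left(\frac{4\|B\|^2}{\gamma}\,\frac{L}{n}\right)^2.
\end{equation}
\end{thm}

\begin{proof}
We apply Proposition~\ref{PRO_eff} with $u=u^\ast/n$ and $\tau=nT^\ast/T$, so that $\beta=\|B\|I/n$ and $\tau\beta^2=\|B\|^2L/n$.

The entries of $M$ are $\langle\phi_l,M\phi_m\rangle=b_{lm}c(\lambda_l-\lambda_m)/n$. Levels $j$ and $k$ are resonant, so (b) gives $G\phi_j=\mu\phi_k$ and $G\phi_k=-\bar\mu\phi_j$, where $\mu=b_{kj}c(\omega)/n\neq0$. Therefore
$$
e^{\tau G}\phi_j=\cos(\tau|\mu|)\,\phi_j+\frac{\mu}{|\mu|}\sin(\tau|\mu|)\,\phi_k.
$$
Since $\tau|\mu|=\pi/2$, the unit vector $z=e^{\tau TA}e^{\tau G}\phi_j$ is a multiple of $\phi_k$.

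Let $x=X^u(nT^\ast,0)\phi_j$. From $|\mu|\leq\|G\|\leq\beta$ we get $\tau\beta\geq\pi/2$, and Proposition~\ref{PRO_eff} yields
$$\|x-z\|\leq(3+8/\pi)\,\tau\beta^2/\gamma.$$
Finally,
$$1-|\langle\phi_k,x\rangle|\leq1-\Re\langle z,x\rangle=\tfrac12\|x-z\|^2,$$
and \eqref{eq:thm} follows because $(3+8/\pi)^2<32$.
\end{proof}

\subsection{Comparison with the original estimate}

Theorem 5 of \cite{BCC} concerns $H=\mathbf{C}^N$. With the same $T^\ast$ and $L$ as above, it asserts that
\begin{equation}\label{eq:orig}
1-|\langle\phi_k,X^{u^\ast/n}(nT^\ast,0)\phi_j\rangle|\leq\frac{a}{\sigma}\,\frac{L}{n}.
\end{equation}
Here $a=1+\|A\|+\|B\|$, and $\sigma$ is the infimum of $|\sin(2\pi(\lambda_l-\lambda_m)/\omega)|$ over the pairs with $\lambda_l-\lambda_m\notin\omega\mathbf{Z}$. We take $\sigma=1$ if there is no such pair. If $\sigma=0$, the bound is void.

The hypotheses of \cite{BCC} include (a). They also require $b_{lm}=0$ whenever $\{l,m\}\neq\{j,k\}$ and $|\lambda_l-\lambda_m|$ is a multiple of $|\omega|$, which implies (b). We do not need their further vanishing conditions on $u^\ast$. In reading the statement, we take $u^\ast$ to be $T$-periodic, as in the rest of \cite{BCC}, and we count zero as a multiple (see Remark~\ref{REM_zero}).

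\begin{corollary}\label{COR}
Let $H=\mathbf{C}^N$, and let the $T$-periodic control $u^\ast$ satisfy (a) and (b).
\begin{enumerate}
\item Inequality \eqref{eq:orig} holds for every $n\geq1$ with $4\|B\|^2$ in place of $a$. In particular, it holds as printed if $4\|B\|^2\leq a$.
\item Inequality \eqref{eq:orig} holds as printed as soon as $n\geq16\|B\|^4L/(a\gamma)$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\sigma\leq\gamma$, because $|\sin\theta|\leq\min(1,|e^{\ii\theta}-1|)$. Put $\rho=4\|B\|^2L/(\gamma n)$. By Theorem~\ref{THM}, the left side of \eqref{eq:orig} is at most $\min(1,\rho^2)\leq\rho$, which proves the first claim. The condition in the second claim is equivalent to $\rho^2\leq aL/(\gamma n)$.
\end{proof}

In \cite{BCC}, the matrices are the Galerkin approximations of order $N$ of a fixed pair $(A,B)$, with $B$ bounded and $\lambda_N\to+\infty$. Their norms are $\lambda_N$ and at most $\|B\|$, respectively. So \eqref{eq:orig} holds as printed, for all $n$, at every order $N$ such that $\lambda_N\geq4\|B\|^2$.

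\subsection{Necessity of a correction}\label{SEC_counter}

The substitution $(B,u^\ast)\mapsto(sB,u^\ast/s)$ changes neither the trajectories nor $T^\ast$, and it leaves \eqref{eq:thm} invariant. However, it divides $L$ by $s^2$, while $a$ grows only linearly in $s$. The right side of \eqref{eq:orig} thus tends to zero as $s\to+\infty$.

For an explicit counterexample, take $N=3$, $(\lambda_1,\lambda_2,\lambda_3)=(1,2,9/4)$ and $(j,k)=(1,2)$. Let $b_{21}=-b_{12}=s>0$, the other entries of $B$ being zero. Let $u^\ast$ be $2\pi$-periodic, equal to $0$ on $[0,\pi)$ and to $\pi/(2s)$ on $[\pi,2\pi)$. Then
$$
\sigma=1,\quad |c(1)|=\frac{\pi}{s},\quad T^\ast=\pi,\quad L=\frac{\pi^4}{8s^2}.
$$
For $n=1$ the control vanishes on $[0,T^\ast)$, so the left side of \eqref{eq:orig} equals $1$. The right side is $(13/4+s)\pi^4/(8s^2)$, which is less than $0.71$ for $s=20$.

\begin{remark}\label{REM_zero}
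If zero were not counted as a multiple of $\omega$, even convergence would fail. Take $N=2$, with (a) satisfied, $b_{11}\neq b_{22}$ and $c(0)\neq0$. Then $G=M$, and $d=|G_{11}-G_{22}|/2$ is positive. The off-diagonal entries of $e^{\tau G}$ have modulus at most $|\mu|/\sqrt{|\mu|^2+d^2}$, a number smaller than $1$ and independent of $n$. By Proposition~\ref{PRO_eff}, the transfer remains incomplete as $n\to\infty$.
\end{remark}

\subsection{Systems without a gap}

In \cite{BCC}, infinite dimensional systems are reached through Galerkin approximations, under a weak coupling hypothesis. Theorem~\ref{THM} applies to them directly when $\gamma>0$. When $\gamma=0$, our argument still gives convergence. This conclusion is known: see \cite[Theorem 1]{periodic}, which treats piecewise constant controls and allows $B$ to be unbounded.

\begin{proposition}\label{PRO_nogap}
Under the hypotheses of Theorem~\ref{THM} other than (c),
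$$\lim_{n\to\infty}|\langle\phi_k,X^{u^\ast/n}(nT^\ast,0)\phi_j\rangle|=1.$$
\end{proposition}

\begin{proof}
We keep the notation of the proof of Theorem~\ref{THM}. Let $\Pi$ be the orthogonal projection on $\mathrm{span}(\phi_j,\phi_k)$. This plane is invariant under the skew-adjoint operator $G$, so $\Pi$ commutes with $G$. Moreover, $\Pi P=\Pi$.

Define $Q_N$ and $\gamma_N>0$ like $Q$ and $\gamma$, using only the non-resonant levels $l\leq N$. By \eqref{eq:conf}, $\|Q_Nx_p\|\leq2\beta/\gamma_N$. The number $\varepsilon_N=\|\Pi\,nM(Q-Q_N)\|$ does not depend on $n$. It tends to zero as $N\to\infty$, since $\Pi$ has finite rank and the orthogonal projections $Q-Q_N$ tend strongly to zero.

Applying $\Pi$ to \eqref{eq:step} gives
$$
\|\Pi x_{p+1}-e^G\Pi x_p\|\leq3\beta^2/\gamma_N+\varepsilon_N/n.
$$
We add up these errors over $\lfloor\tau\rfloor$ periods. As in Proposition~\ref{PRO_eff}, the last incomplete period costs at most $2\beta$. Hence
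$$
1-|\langle\phi_k,x\rangle|\leq2\beta+\frac{3\tau\beta^2}{\gamma_N}+\frac{T^\ast}{T}\,\varepsilon_N.
$$
Both $\beta$ and $\tau\beta^2$ are proportional to $1/n$. We conclude by letting $n\to\infty$ and then $N\to\infty$.
\end{proof}

\section{ROTATION OF A PLANAR MOLECULE}\label{SEC_rotation}

The example of \cite[Section IV]{BCC} is $A=\ii\Delta$ and $B=-\ii\cos\theta$, acting on $L^2(\mathbf{R}/2\pi\mathbf{Z},\mathbf{C})$. Here $\|B\|\leq1$, and the odd and even functions form invariant subspaces. On each of them $\lambda_l=l^2$, and $b_{lm}\neq0$ exactly when $|l-m|=1$.

\subsection{Non-resonant case}

On odd functions $l\geq1$, and we take $(j,k)=(1,2)$. Then $\omega=3$ and $|b_{12}|=1/2$. Every $e^{\ii T(\lambda_l-\lambda_1)}$ is a cube root of unity, so $\gamma=1$. Condition (b) holds for every $T$-periodic control, because $\lambda_3-\lambda_2=5$ is not a multiple of $3$.

For $u^\ast(t)=\cos(3t)$ we find $I=4/3$, $c(3)=\pi/3$, $T^\ast=2\pi$ and $L=16/3$. The untruncated system therefore satisfies
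$$
1-|\langle\phi_2,X^{u^\ast/n}(2\pi n,0)\phi_1\rangle|\leq\Big(\frac{64}{3n}\Big)^2.
$$
The simulations in \cite[Table I]{BCC} are consistent with a quadratic decay, with a much smaller constant.

\subsection{Resonant case}

On even functions $l\geq0$, and we take $(j,k)=(0,1)$. Then $\omega=1$ and every level is resonant, so again $\gamma=1$. Conditions (a) and (b) reduce to $c(1)\neq0$ and $c(3)=0$. Estimate \eqref{eq:thm} holds for every $2\pi$-periodic control with these two properties.

\section{CONCLUSIONS AND FUTURE WORKS}

\subsection{Conclusions}

The transfer theorem of \cite{BCC}, with a corrected constant, follows from the conservation of the step length along a unitary orbit and from an expansion over one period. For bounded coupling, and under the non-resonance and gap conditions of Theorem~\ref{THM}, the error is at most of order $1/n^2$. The dimension does not appear in the bound.

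\subsection{Future Works}

The boundedness of $B$ is needed in \eqref{eq:zero} and \eqref{eq:one}, whereas the conservation law requires only unitarity. It would be interesting to know whether the method gives comparable rates for unbounded couplings.

\end{document}
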